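# Andrews Plots with the Fewest Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Andrews plot draws each data point as the graph of a function and preserves all Euclidean distances. The price is clutter, because the graphs cross. Strawn's 3D Andrews plots and filament plots address this by starting from the smoothest isometry. We ask which isometry produces the fewest crossings, and we answer the question for Gaussian data with any nonsingular covariance. First, we determine the minimum and all minimizers. Each minimizer is a form of parallel coordinates with exactly $d$ axes, obtained from the principal axes by a rotation that depends only on the eigenvalues. For white data the minimum is $(d-1)/2$ crossings per pair. Next, we determine when all side views of a 3D plot can be optimal at once. Finally, we bound from below how often two thickened curves touch in a 3D plot with the tour property. This bound is sharp for every thickness and every even dimension.

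## 1 Introduction

A reader of a plot of many curves must follow each curve through the places where it meets the others. The number of such places is therefore a natural measure of clutter. Strawn [15] keeps the notion of clutter qualitative, and optimizes the mean quadratic variation (MQV) of the curves instead. That quadratic problem pairs principal components with Fourier modes. We solve the corresponding problem for the crossing count itself, and the answer is quite different.

**Defining "visual clutter".** For a planar plot, we count how often the curves of two random data points exchange vertical order. For a 3D plot, we count these exchanges in a side view. We also count how often two curves of positive thickness come into or out of contact.

**Contributions.**

1. We find the least expected number of crossings over all linear isometries into continuous functions, together with all minimizers (Theorem 1).
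2. We characterize the covariances that admit a 3D plot that is optimal from every side (Corollary 1).
3. We prove a lower bound on contacts in tours, sharp in even dimensions (Theorem 2).

**Organization of this paper.** Section 2 reviews related work and fixes notation, and Section 3 states the results. Sections 4 and 5 contain the proofs, and each ends with a discussion. Section 6 records limitations and open questions.

## 2 Background and preliminaries

### 2.1 Clutter in distance-preserving visualizations

**Parallel coordinates.** These plots [8] join the coordinates of a point by line segments. Clutter is commonly reduced by reordering the axes [12], and Dasgupta and Kosara [3] use line crossings as one criterion. Such methods choose among arrangements of given axes.

**Andrews plots.** Andrews [1] uses the coordinates as Fourier coefficients. Strawn [15] characterizes the 3D plots of least MQV. Rimerman and Strawn [13] treat the planar case and add a spectral penalty, motivated heuristically by repeated crossings. To our knowledge, the crossing count has not been minimized over isometries.

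**Short spherical curves.** The expected number of zeros of a Gaussian combination of functions is $1/\pi$ times the length of a spherical curve [6]. Our problem thus asks for the shortest curve carrying a measure with prescribed second moments. The closest result we know is by King and Mixon [9], who find the shortest 2-design curves in odd-dimensional spheres. Their curves are closed, their moments are isotropic, and their Fourier argument uses the fact that the measure is arclength. Here the measure is free and the second moments are arbitrary.

### 2.2 Isometries, side views and tours

Fix $d\ge2$. An *isometric plot* is a continuous map $\phi:[0,1]\to\mathbb R^d$ with $\int_0^1\phi\phi^T\,dt=I$. It draws $x$ as the graph of $\phi[x](t)=\phi(t)^Tx$.

Let $Z(f)$ be the number of sign changes of $f$, that is, the supremum of the $n$ admitting $t_0<\dots<t_n$ with $f(t_{i-1})f(t_i)<0$ for all $i$. The *mean crossing number* is
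$$\mathrm{MC}(\phi;\Sigma)=\mathbb E\,Z(\phi[x]-\phi[y]),\tag{1}$$
where $x,y$ are independent samples from a Gaussian law with positive definite covariance $\Sigma$. We use Sheppard's formula [14]: for nonzero $a,b$ and a standard Gaussian vector $g$,
$$\mathbb P\big((a^Tg)(b^Tg)<0\big)=\angle(a,b)/\pi.\tag{2}$$

Following [15], a continuous $\Phi:[0,1]\to\mathbb R^{2\times d}$ is an *isotropic isometry* if every *side view* $\Phi^Tu$, with $u\in\mathbb R^2$ a unit vector, is an isometric plot. It is a *tour* if also $\Phi(t)\Phi(t)^T=dI_2$ for all $t$.

The optimization program in [15] requires the $2d$ entries of $\Phi$ to be orthonormal, which is stronger than this definition. Our lower bounds hold under either condition. Our 3D constructions refer to the definition just given.

## 3 Main results

For $N\ge2$, weights $\mu\in[0,\infty)^N$ and *nodes* $q\in\mathbb R^N$, put
$$\omega(z)=\prod_{j=1}^N(z-q_j),\qquad r(z)=\sum_{j=1}^N\frac{\mu_jq_j}{z-q_j},\qquad R=\omega r.$$
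Then $R$ is a polynomial. The *node equations* are
$$\sum_{j=1}^N\mu_jq_j=0,\qquad \int_{q_j}^{q_{j+2}}R(z)\,dz=0\quad(1\le j\le N-2).\tag{3}$$
Let $\mathcal D_N=\{\mu\in[0,\infty)^N:\mu_1>0,\ \mu_N>0\}$.

**Proposition 1.** *For each $\mu\in\mathcal D_N$, the system (3) has a solution $q_1<\dots<q_N$, unique up to a positive factor. The solution of norm one is real analytic in $\mu$.*

Let $p$ be the polynomial of degree $N-1$ with $p(q_j)=(-1)^{j-1}$, and let $\nu$ be the number of negative nodes. We will see that $|p(0)|\le1$. Define
$$\Theta(\mu)=(\nu-1)\pi+\arccos\big((-1)^{\nu-1}p(0)\big).\tag{4}$$
Set $Q=\operatorname{diag}(q)$ and $a=(|\omega'(q_j)|^{-1/2})_{j=1}^N$. Let $B_\mu$ be the orthogonal matrix whose columns result from applying Gram–Schmidt to $a,-Qa,\dots,(-Q)^{N-1}a$.

Write $\lambda_1\ge\dots\ge\lambda_d>0$ for the eigenvalues of $\Sigma$, and put $\Lambda=\operatorname{diag}(\lambda)$.

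**Definition.** The set $\mathcal P(\Sigma)$ consists of the maps $\phi=\sum_{k=1}^dh_kb_k$ with the following properties.

- The vectors $b_1,\dots,b_d$ are the columns of $UB_\lambda$, for some orthogonal $U$ with $U^T\Sigma U=\Lambda$.
- The functions $h_k$ are continuous, nonnegative and of $L^2$ norm one, and every point of $\{h_k>0\}$ precedes every point of $\{h_{k+1}>0\}$.

Such a plot displays $b_1^Tx,\dots,b_d^Tx$ in turn. It has the same crossings as parallel coordinates on these axes.

**Theorem 1.** *Every isometric plot satisfies*
$$\mathrm{MC}(\phi;\Sigma)\ge\Theta(\lambda)/\pi,$$
*with equality if and only if $\phi\in\mathcal P(\Sigma)$. The same value is the infimum over piecewise linear isometric plots that vanish nowhere.*

Exact minimizers pinch all curves together between axes. The last assertion shows that the value of the minimum does not depend on this degeneracy.

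**Corollary 1.** *Every side view of an isotropic isometry has mean crossing number at least $\Theta(\lambda)/\pi$. Some isotropic isometry attains this value in all side views if and only if every eigenvalue of $\Sigma$ has even multiplicity.*

**Example.** For $\Sigma=I$ the minimum is $(d-1)/2$. Thus a standard Gaussian combination of *any* $d$ continuous orthonormal functions has at least $(d-1)/2$ sign changes on average. For $d=2$ the minimum is $\frac2\pi\arctan\sqrt{\lambda_2/\lambda_1}$.

For $\lambda=(6,2,1)$ the nodes are $(-1,1,4)$, and $p(z)=(z^2-3z-1)/3$. The covariance in the optimal axes is
$$B_\lambda^T\Lambda B_\lambda=\begin{pmatrix}3&\sqrt3&1\\ \sqrt3&3&\sqrt3\\ 1&\sqrt3&3\end{pmatrix}.$$
The minimum is $\arccos(-1/3)/\pi\approx0.608$, while the principal axes give $1$.

For thickened curves, let $x,y$ be independent standard Gaussian vectors. For $\rho>0$, define the *mean contact number*
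$$\mathrm{MT}_\rho(\Phi)=\mathbb E\,\#\{t:\|\Phi(t)(x-y)\|=\rho\sqrt{2d}\}.$$

**Theorem 2.** *For $d\ge3$ and $\rho>0$, every absolutely continuous tour satisfies*
$$\mathrm{MT}_\rho(\Phi)\ge\sqrt{\pi/8}\,(d-2)\,\rho e^{-\rho^2/2}.$$
*For even $d$, one sequence of tours approaches equality for all $\rho$.*

## 4 Minimizers of the MC and $\mathcal P(\Sigma)$

We will reduce plots to finite frames and show that every stationary frame has length $\Theta(\mu)$, where $\mu$ is some ordering of its Gram eigenvalues. A rearrangement inequality for $\Theta$ then selects the minimizer. We begin with the node equations.

**Lemma 1.** *Let $\mu\in[0,\infty)^N$, and let $q_1\le\dots\le q_N$ solve (3) with $\sum\mu_jq_j^2>0$. Then the nodes are distinct, $\mu\in\mathcal D_N$, and some constant multiple $c$ of $\omega$ satisfies*
$$p'=cr,\qquad p(q_j)c'(q_j)>0.\tag{5}$$
*The zeros of $p'$ are real and simple, and $|p|\ge1$ at each of them. With $w_j=2\mu_j/|c'(q_j)|$,*
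$$\frac{1-p^2}{c^2}=\sum_j\frac{w_jq_j}{q_j-z}=\frac1z\sum_j\frac{w_jq_j^2}{q_j-z}.\tag{6}$$

*Proof.* At infinity, $r=z^{-2}\sum\mu_jq_j^2+O(z^{-3})$. So $R$ has degree $N-2$ and a positive leading coefficient. By (3), some antiderivative $P$ of $R$ has $P(q_j)=(-1)^{j-1}h$ for a constant $h$.

Suppose $h=0$. Where $k$ nodes coincide, $R$ vanishes to order at least $k-1$, so $P$ vanishes to order at least $k$. This gives $N$ zeros of a polynomial of degree $N-1$, which is impossible. Hence $h\ne0$, the nodes are distinct, and $p=P/h$. Put $c=\omega/h$, so that $p'=cr$.

The $N-1$ zeros of $p$ separate the nodes. Hence $p(q_N)$ and $c'(q_N)$ both have the sign of $h$, and alternation gives (5). Each zero of $p'$ is simple and maximizes $|p|$ between two consecutive zeros of $p$, an interval that contains a node. In particular, $p'$ does not vanish at $q_1$ or $q_N$. Since $p'(q_j)=\mu_jq_jc'(q_j)$, we get $\mu_1,\mu_N>0$.

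The left side of (6) is $O(z^{-2})$ at infinity. Its poles are at most simple, with residues $-w_jq_j$ by (5). This gives the first equality and $\sum w_jq_j=0$, from which the second follows. ∎

Put $W=\sum w_j$. By (6), $1-p(0)^2=Wc(0)^2$, and both sides vanish if $0$ is a node. Since $c$ has sign $(-1)^{\nu-1}$ on $(q_\nu,q_{\nu+1})$,
$$\cos\Theta=p(0),\qquad \sin\Theta=\sqrt W\,c(0).\tag{7}$$
Formula (4) stays continuous when a node $q_j$ reaches $0$, because both $\nu=j-1$ and $\nu=j$ give the limit $(j-1)\pi$.

*Proof of Proposition 1.* We show that all solutions are nondegenerate, and then count them at one value of $\mu$.

*Nondegeneracy.* Fix $\mu$ and an increasing solution $q$. Let $\dot q$ lie in the kernel of the linearization of (3), so that in particular $\sum\mu_j\dot q_j=0$. Along $q+\varepsilon\dot q$, define $p$ and the multiple $c$ of $\omega$ by $p'=cr$, $p(q_1)=1$ and $p(q_2)=-1$. Then $p(q_j)=(-1)^{j-1}$ holds to first order, so $\dot p(q_j)=-p'(q_j)\dot q_j$. Lagrange interpolation gives
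$$\dot p=-c\sum_j\frac{\mu_jq_j\dot q_j}{z-q_j}.\tag{8}$$
With $g=\sum\mu_j\dot q_j/(z-q_j)$, we have $\dot p=-zcg$ and $\dot r=-zg'$. Substituting into $\dot p'=\dot cr+c\dot r$ gives $\dot cr=-(zc)'g$. Multiplying by $zc$ yields
$$z\dot c\,p'=(zc)'\,\dot p.\tag{9}$$

We claim that every zero $\zeta$ of $p'$ is a zero of $\dot p$. If $\zeta$ is a node, this follows from $\dot p(q_j)=-p'(q_j)\dot q_j$. Otherwise, (6) shows that $z(1-p^2)/c^2$ has positive derivative at $\zeta$. That derivative equals
$$\frac{1-p(\zeta)^2}{c(\zeta)^2}\left(1-\frac{2\zeta c'(\zeta)}{c(\zeta)}\right).$$
The first factor is nonpositive, and the second would equal $3$ if $(zc)'(\zeta)=0$. Hence $(zc)'(\zeta)\ne0$, and (9) proves the claim.

Thus $\dot p=-\xi p'$ with $\xi(z)=\xi_0+\xi_1z$, and $z\dot c=-\xi\,(zc)'$. Since $\dot c(q_j)=-c'(q_j)\dot q_j$, we get $\dot q_j=\xi(q_j)$ if $q_j\ne0$, and $\dot q_j=2\xi_0$ if $q_j=0$. Now $\sum\mu_j\dot q_j=\sum\mu_jq_j=0$ forces $\xi_0=0$. So the kernel consists only of rescalings of $q$.

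By the implicit function theorem, each solution on the unit sphere continues uniquely and analytically in $\mu$. A limit of increasing unit solutions, with limiting weights in $\mathcal D_N$, is strictly increasing by Lemma 1. The number of such solutions is therefore finite and locally constant. It is constant because $\mathcal D_N$ is convex.

*Counting at $\mu=(1,\dots,1)$.* Here $R=z\omega'-N\omega$. The Chebyshev polynomials of the second kind satisfy $z\mathsf U_N'-N\mathsf U_N=\mathsf U_{N-1}'$, and $\mathsf U_{N-1}$ alternates between $\pm1$ on the zeros of $\mathsf U_N$. So these zeros solve (3).

For any increasing solution, write $1-p^2=c\kappa$. By (5), $\kappa+2zp$ vanishes at all nodes. It therefore equals $\beta c$, with $\beta>0$ by comparison of leading coefficients. Hence
$$(p-zc)^2-(z^2-\beta)c^2=1.$$
Substitute $z=\sqrt\beta(\zeta+\zeta^{-1})/2$. The Laurent polynomial $f=p-zc+\sqrt\beta(\zeta-\zeta^{-1})c/2$ satisfies $f(\zeta)f(1/\zeta)=1$, so $f=\pm\zeta^k$. It follows that $c$ is a multiple of $\mathsf U_N(z/\sqrt\beta)$. The count is one. ∎

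**Lemma 2.**

*(a) If $N\ge3$ and $\mu\in\mathcal D_N$ tends to $(\tilde\mu,0)$ with $\tilde\mu\in\mathcal D_{N-1}$, then $\Theta(\mu)\to\Theta(\tilde\mu)$.*

*(b) On $\mathcal D_N$ we have $\partial\Theta/\partial\mu_j=q_j/\sqrt W$.*

*(c) Let $\lambda$ list the positive entries of $\mu\in\mathcal D_N$ in non-increasing order. Then $\Theta(\mu)>\Theta(\lambda)$ unless $\mu=\lambda$.*

*Proof.* (a) Normalize by $\sum_{j<N}q_j^2=1$, and pass to any subsequence on which $q_1,\dots,q_{N-1}$ converge. A finite limit point of $q_N$ would give a solution with last weight zero, contrary to Lemma 1. So $q_N\to\infty$.

The quantity $\mu_Nq_N=-\sum_{j<N}\mu_jq_j$ has a limit $\eta$, and
$$q_N^{1-N}R(q_Nz)\longrightarrow-\eta z^{N-2}(z-1)+\eta z^{N-1}=\eta z^{N-2}.$$
The last equation of (3) gives $\int_0^1\eta z^{N-2}dz=0$, so $\eta=0$. Also, $-R/q_N$ converges to the polynomial $R$ formed from $\tilde\mu$ and the limiting nodes. These nodes therefore solve (3) for $\tilde\mu$, and they are distinct by Lemma 1. Finally,
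$$p(z)=1-2\int_{q_1}^zR\Big/\int_{q_1}^{q_2}R$$
converges to the corresponding polynomial for $\tilde\mu$, and (4) gives the claim.

(b) By (7), $\Theta$ is a continuous argument of a nonvanishing analytic function, so it is analytic. Formula (8) also holds when $\mu$ varies, and now $\sum\mu_j\dot q_j=-\sum q_j\dot\mu_j$. Where $c(0)\ne0$, we obtain
$$-\sqrt W\,c(0)\,\dot\Theta=\dot p(0)=-c(0)\sum_jq_j\dot\mu_j.$$
Such points are dense. Otherwise $\sin\Theta$ would vanish on all of $\mathcal D_N$ by analyticity, and then on $\mathcal D_2$ by (a). This is false, since $q_1<0<q_2$ when $N=2$. Continuity now gives (b) everywhere.

(c) By (b), moving weight to a smaller index strictly decreases $\Theta$. If $\mu$ has a zero entry, move all of $\mu_N$ to the last such entry, and use (a) to drop the final coordinate. Repeat until no zeros remain. Then sort by exchanging pairs with $i<j$ and $\mu_i<\mu_j$. Each exchange also moves weight to a smaller index. ∎

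We turn to frames. For nonzero vectors $v_1,\dots,v_N$ with Gram matrix $G$, put
$$m_k=G_{kk},\qquad\theta_k=\arccos\frac{G_{k,k+1}}{\sqrt{m_km_{k+1}}},\qquad\operatorname{len}(G)=\sum_{k=1}^{N-1}\theta_k.$$
If all $\theta_k\in(0,\pi)$, differentiation gives $d\operatorname{len}=\frac12\operatorname{trace}(J\,dG)$. Here $J=J(G)$ is the symmetric tridiagonal matrix with
$$J_{kk}=\frac{\cot\theta_{k-1}+\cot\theta_k}{m_k},\qquad J_{k,k+1}=-\frac1{\sqrt{m_km_{k+1}}\,\sin\theta_k},$$
where terms involving $\theta_0$ or $\theta_N$ are omitted.

Because its off-diagonal entries are negative, $J$ has simple eigenvalues $q_1<\dots<q_N$. Choose unit eigenvectors $\psi_j$ with $\psi_j(1)>0$. Then $\psi_j(N)$ has sign $(-1)^{j-1}$.

**Lemma 3.** *Suppose all $\theta_k\in(0,\pi)$, and $G$ is a stationary point of $\operatorname{len}$ on its orthogonal conjugacy class. Then $G=\sum\mu_j\psi_j\psi_j^T$ for some $\mu\in\mathcal D_N$, and*
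$$\operatorname{len}(G)=\Theta(\mu),\qquad G=B_\mu^T\operatorname{diag}(\mu)B_\mu.$$

*Proof.* Stationarity means $JG=GJ$. So $G=\sum\mu_j\psi_j\psi_j^T$ with $\mu_j\ge0$.

*An eigenvalue problem.* Put $s_k=\theta_1+\dots+\theta_{k-1}$ and $L=s_N$. Let $y_j$ be the continuous function on $[0,L]$ with $y_j(s_k)=\psi_j(k)/\sqrt{m_k}$ and $y_j''=-y_j$ between these points. Set $y_j'(0^-)=y_j'(L^+)=0$. The equation $J\psi_j=q_j\psi_j$ then reads
$$y_j'(s_k^+)-y_j'(s_k^-)=-q_jm_ky_j(s_k).$$
Thus $Y_j=(y_j,y_j')^T$ is multiplied by $S_k(q_j)$ at $s_k$ and by $O_k$ across $(s_k,s_{k+1})$, where
$$S_k(z)=\begin{pmatrix}1&0\\-zm_k&1\end{pmatrix},\qquad O_k=\begin{pmatrix}\cos\theta_k&\sin\theta_k\\-\sin\theta_k&\cos\theta_k\end{pmatrix}.$$

The curve $\gamma=(\sqrt{\mu_j}\,y_j)_j$ satisfies $\gamma(s_k)^T\gamma(s_l)=G_{kl}/\sqrt{m_km_l}$. It is therefore a geodesic polygon on the unit sphere. Hence
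$$\sum_j\mu_jy_jY_j=(\|\gamma\|^2,\gamma^T\gamma')^T=e_1\tag{10}$$
on both sides of each $s_k$. Subtracting the two one-sided identities gives $\sum_j\mu_jq_jy_j(s_k)^2=0$.

*A matrix transported along the polygon.* Define
$$M(s,z)=I_2+z\sum_j\frac{\mu_jY_j(s)Y_j(s)^T}{q_j-z}.$$
Across $(s_k,s_{k+1})$ it changes to $O_kMO_k^T$. At $s_k$ we have $S_k(z)Y_j^-=Y_j^++(q_j-z)m_ky_je_2$. The two identities just proved give
$$S_kM^-S_k^T-M^+=S_kS_k^T-I_2+zm_k(e_1e_2^T+e_2e_1^T)-z^2m_k^2e_2e_2^T=0.$$
So $T=S_NO_{N-1}\cdots O_1S_1$ satisfies $TM(0^-,z)T^T=M(L^+,z)$.

Both end matrices are diagonal with second entry $1$. As $\det T=1$, they coincide. Their common value is $M=\operatorname{diag}(\alpha,1)$, where
$$\alpha(z)=\sum_j\frac{\mu_jq_jy_j(0)^2}{q_j-z}.$$
The second row of $TM=MT^{-T}$ gives $T_{22}=T_{11}$ and $T_{12}=-\alpha T_{21}$. Put $p=T_{11}$ and $c=-T_{21}/2$, which have degrees at most $N-1$ and $N$. Then $\det T=1$ becomes
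$$1-p^2=4\alpha c^2.\tag{11}$$

*The node equations.* The end conditions give $c(q_j)=0$ and $p(q_j)=y_j(L)/y_j(0)$. By (11) and the sign of $\psi_j(N)$, we have $p(q_j)=(-1)^{j-1}$.

For the solution $y(s,z)$ started from $e_1$, the quantity $y'\partial_zy-y\,\partial_zy'$ is constant between vertices and increases by $m_ky^2$ at $s_k$. Summing at $z=q_j$ gives
$$2c'(q_j)p(q_j)=y_j(0)^{-2}.\tag{12}$$
In particular, $c$ is a nonzero multiple of $\omega$. Differentiating (11) at $q_j$ and using (12) yields $p'(q_j)=\mu_jq_jc'(q_j)$. Thus $p'=cr$.

Since $p$ alternates on $N$ nodes, $p'$ has degree exactly $N-2$. This forces $\sum\mu_jq_j=0$ and $\sum\mu_jq_j^2>0$. The other equations of (3) say that $p(q_{j+2})=p(q_j)$. So $q$ solves (3), and $\mu\in\mathcal D_N$ by Lemma 1.

*The length.* The matrix $T(0)$ is a rotation through $L$, so $p(0)=\cos L$. The form $\int_0^L(y'^2-y^2)$ on $H^1([0,L])$ has $\lceil L/\pi\rceil$ negative directions, as the cosine basis shows. It splits orthogonally into two parts. On functions vanishing at all $s_k$, it is positive definite because $\theta_k<\pi$. On piecewise solutions of $y''=-y$, it is congruent to $J$ by integration by parts. Hence $\nu=\lceil L/\pi\rceil$, and $L=\Theta(\mu)$.

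*The basis.* Let $\Psi$ have rows $\psi_j^T$. Then $\Psi J=Q\Psi$, and by (12), $\Psi e_1$ is a positive multiple of $a$. Gram–Schmidt turns $e_1,-Je_1,(-J)^2e_1,\dots$ into the standard basis. Therefore $\Psi=B_\mu$. ∎

**Lemma 4.** *Let $v_1,\dots,v_N\in\mathbb R^d$ be nonzero with $\sum v_kv_k^T=\Sigma$. Their Gram matrix satisfies $\operatorname{len}(G)\ge\Theta(\lambda)$. If no two consecutive vectors have the same direction, equality holds exactly when $N=d$ and $G=B_\lambda^T\Lambda B_\lambda$.*

*Proof.* Among such frames with at most $N$ vectors there is a shortest one. Indeed, the vectors are bounded, and deleting those that tend to zero along a minimizing sequence cannot increase length, by the triangle inequality for angles.

In a shortest frame, merge consecutive vectors of the same direction by adding their squared norms. No angle equals $\pi$, since negating all subsequent vectors would shorten the frame. Right multiplication of $(v_1\ v_2\ \cdots)$ by an orthogonal matrix preserves $\Sigma$, so Lemma 3 applies. The positive entries of $\mu$ are the eigenvalues of $\Sigma$. Lemma 2(c) now gives the lower bound, and shows that equality forces $\mu=\lambda$.

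It remains to show that the bound is attained. Let
$$\ell(\lambda)=\min_{O\text{ orthogonal}}\operatorname{len}(O^T\Lambda O),$$
which is continuous in $\lambda$. By Lemma 3, $\ell(\lambda)=\Theta(\sigma\lambda)$ for some permutation $\sigma$. On the connected set $\lambda_1>\dots>\lambda_d>0$, Lemma 2(c) gives $\Theta(\sigma\lambda)>\Theta(\lambda)$ for every $\sigma\ne\mathrm{id}$. So the subset where $\ell=\Theta$ is both open and closed.

To see that it is nonempty, put $J_0=J(I)$ and let $\lambda$ be the spectrum of $I-\varepsilon J_0$ for small $\varepsilon>0$. A minimizer has the form $I-\varepsilon H$ with $H$ conjugate to $J_0$, and its length is
$$(d-1)\pi/2-\tfrac\varepsilon2\operatorname{trace}(J_0H)+O(\varepsilon^2).$$
Comparison with $H=J_0$ gives $H\to J_0$ as $\varepsilon\to0$. Hence $\psi_j^TH\psi_j$ tends to the $j$th smallest eigenvalue of $J_0$. For small $\varepsilon$, the sequence $\mu_j=1-\varepsilon\psi_j^TH\psi_j$ is therefore decreasing, so $\ell(\lambda)=\Theta(\lambda)$.

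Thus $\ell=\Theta$ for all strictly decreasing $\lambda$, and by continuity for all non-increasing $\lambda$. ∎

*Proof of Theorem 1.* Put $v=\Sigma^{1/2}\phi$, and let $\mathcal C$ be the convex cone generated by the matrices $v(t)v(t)^T$. The matrix $\Sigma=\int vv^T$ lies in the relative interior of $\mathcal C$. Indeed, a linear functional that is nonnegative on $\mathcal C$ and zero at $\Sigma$ vanishes on every generator, by continuity.

We may therefore subtract small multiples of finitely many generators from $\Sigma$ and remain in $\mathcal C$. So any finite set of times at which $\phi\ne0$ extends to times $t_1<\dots<t_N$ with
$$\Sigma=\sum_ia_i\,v(t_i)v(t_i)^T,\qquad a_i>0,\quad v(t_i)\ne0.\tag{13}$$
By (2) and Lemma 4,
$$\pi\,\mathrm{MC}(\phi;\Sigma)\ge\sum_i\angle\big(v(t_i),v(t_{i+1})\big)\ge\Theta(\lambda).$$
For $\phi\in\mathcal P(\Sigma)$, formula (2) gives $\pi\,\mathrm{MC}=\operatorname{len}(B_\lambda^T\Lambda B_\lambda)=\Theta(\lambda)$.

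Conversely, suppose equality holds. After runs of equal direction are merged, every frame (13) becomes a square matrix $V$ with $VV^T=\Sigma$ and $V^TV=B_\lambda^T\Lambda B_\lambda$. Then $U=\Sigma^{-1/2}VB_\lambda^T$ is orthogonal and $U^T\Sigma U=\Lambda$. So the directions of the $\phi(t_i)$ run through the columns $b_k$ of $UB_\lambda$ in order.

Fix one such frame. Add any two times $s<t$ at which $\phi\ne0$, and extend to a new representation (13). It still has exactly $d$ runs. Hence $\phi(s)$ and $\phi(t)$ are positive multiples of some $b_k$ and $b_l$ with $k\le l$. Taking $h_k=b_k^T\phi$ shows that $\phi\in\mathcal P(\Sigma)$.

Finally, let $\tilde\phi$ equal $\sqrt d\,b_k$ on the $k$th of $d$ equal subintervals, with the jumps replaced by linear ramps of width $\delta$. Then $A=\int\tilde\phi\tilde\phi^T\to I$ as $\delta\to0$. The isometric plot $A^{-1/2}\tilde\phi$ vanishes nowhere, and its mean crossing number tends to $\Theta(\lambda)/\pi$ by (2). ∎

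*Proof of Corollary 1.* The bound follows from Theorem 1. Suppose every side view $\Phi^Tu$ is optimal, with axes $U(u)B_\lambda$. Locally in $u$, each axis is the direction of $\Phi(t)^Tu$ at a fixed time $t$. So $U(u)$ is continuous, and $U(-u)=-U(u)$. This produces a path from $I$ to $-I$ through orthogonal matrices commuting with $\Sigma$. Taking determinants on each eigenspace shows that its dimension is even.

If all multiplicities are even, choose an orthogonal, skew-symmetric $\mathcal J$ commuting with $\Sigma$. For $\phi\in\mathcal P(\Sigma)$, every side view of $\Phi=(\phi\ \ \mathcal J\phi)^T$ lies in $\mathcal P(\Sigma)$. ∎

### 4.1 Discussion

The vertices of the polygon $\gamma$ in Lemma 3 lie on the cone $\sum q_j\gamma_j^2=0$, and the polygon reflects there like a billiard path. The matrix $M$ adapts the Lax matrix method for integrable billiards of Moser and Veselov [11]. Identities like (11) appear in the work of Dragović and Radnović [5] on periodic trajectories in a given ellipsoid. In our problem the quadric is unknown, and Lemma 2 compares trajectories across different quadrics and different numbers of reflections.

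The weights $1/|\omega'(q_j)|$ are those used by de Boor and Golub [4] to reconstruct a persymmetric Jacobi matrix from its spectrum. The use of $\mathcal J$ in Corollary 1 follows Wegman and Shen [16].

## 5 Bishop frames and contacts in tours

Theorem 2 rests on a lower bound for how far the projection plane of a tour must turn. Let $F=\Phi/\sqrt d$, so that $FF^T=I_2$ and $\int_0^1F^TF=\frac2dI$.

Complete the rows of $F(0)$ to an orthonormal basis by the rows of $E(0)\in\mathbb R^{(d-2)\times d}$. Transport them as in Bishop's construction [2]:
$$E'=-KF,\qquad K=EF'^T.$$
Differentiation shows that $EF^T=0$ and $EE^T=I$ for all $t$. Write $\|K\|_*$ for the sum of the singular values of $K$.

**Lemma 5.** $\displaystyle\int_0^1\|K\|_*\,dt\ge(d-2)\pi/2$.

*Proof.* Fix $0<\delta<1/2$ and set
$$A(t)=\delta I+(1-2\delta)\frac d2\int_0^tF^TF,\qquad C=EAE^T,\qquad X=FAE^T.$$
Then $\delta I\preceq A\preceq(1-\delta)I$. Since $EA'=0$, we have $C'=-KX-X^TK^T$. The inequality $A^2\preceq A$ gives
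$$C^2+X^TX=EA^2E^T\preceq C.$$
So $X(C-C^2)^{-1/2}$ has operator norm at most one. The derivative of $\arcsin\sqrt s$ is $\frac12(s-s^2)^{-1/2}$, and therefore
$$\left|\frac d{dt}\operatorname{trace}\arcsin\sqrt C\right|=\left|\operatorname{trace}\big(KX(C-C^2)^{-1/2}\big)\right|\le\|K\|_*.$$
Integrate from $C(0)=\delta I$ to $C(1)=(1-\delta)I$, and let $\delta\to0$. ∎

*Proof of Theorem 2.* We must count the times at which $\|F(t)g\|=\rho$, for a standard Gaussian vector $g$. They correspond to the preimages of $g$ under
$$(t,u,\xi)\longmapsto\rho F(t)^Tu+E(t)^T\xi,\qquad u\in S^1,\quad\xi\in\mathbb R^{d-2}.$$
The derivatives in $u$ and $\xi$ span the orthogonal complement of $F^Tu$, with volume factor $\rho$. Since $FF'^T$ is skew-symmetric, the derivative in $t$ has component $-\xi^TKu$ along $F^Tu$. The Jacobian is thus $\rho|\xi^TKu|$.

A change of time makes this map Lipschitz without affecting the count or the integral below. The area formula, weighted by the Gaussian density, gives
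$$\mathrm{MT}_\rho(\Phi)=\sqrt{\frac2\pi}\,\rho e^{-\rho^2/2}\int_0^1\frac1{2\pi}\int_{S^1}\|Ku\|\,du\,dt.\tag{14}$$
We have $\|Ku\|\ge u^T(K^TK)^{1/2}u$, and the right side averages to $\|K\|_*/2$ over the circle. Lemma 5 now gives the lower bound.

For sharpness, let $d=2n$. Take the piecewise linear plots $\phi$ in $\mathbb R^n$ constructed in the proof of Theorem 1 for $\Sigma=I$. The lengths of the curves $f=\phi/\|\phi\|$ tend to $(n-1)\pi/2$. In the new time $d\tau=\|\phi\|^2dt/n$, we have $\int_0^1ff^Td\tau=I/n$.

Lazarev and Lieb [10] prove that for finitely many $g_i\in L^1([0,1])$ there is a smooth real function $\beta$ with $\int g_ie^{i\beta}=0$ for all of them. Apply this to the entries of $ff^T$. Let $O(\tau)$ be the rotation through $\beta(\tau)/2$, and put
$$\Phi=\sqrt d\;O\begin{pmatrix}f^T&0\\0&f^T\end{pmatrix}.$$
The double-angle formulas show that every side view is an isometric plot, and $\Phi\Phi^T=dI_2$. Moreover, $\|Ku\|=\|f'\|$ for every unit vector $u$. So the time integral in (14) tends to $(n-1)\pi/2=(d-2)\pi/4$, as required. ∎

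### 5.1 Discussion of smooth plots

On white data, the length formula of [6] gives $\sqrt{(d^2-1)/3}$ crossings per pair for the classical Andrews plot in odd dimension $d$.

A side view of Strawn's plot with quadratic phases has entries $\sqrt2\cos(2\pi kt+\pi k^2/2d-\alpha)$. Van der Corput's second derivative test [7] bounds the partial sums of $e^{i(4\pi kt+\pi k^2/d)}$, $k\le d$, uniformly by $O(\sqrt d)$. Partial summation then gives
$$\|\phi\|^2=d+O(d^{1/2}),\qquad\phi^T\phi'=O(d^{3/2}),\qquad\|\phi'\|^2=\tfrac43\pi^2d^3+O(d^{5/2}).$$
Each side view therefore has $(2/\sqrt3+o(1))d$ crossings per pair, about $2.31$ times the bound in Corollary 1. That plot does, however, satisfy the stronger condition of orthonormal entries.

## 6 Conclusions

**Non-Gaussian data.** Theorem 1 extends unchanged to elliptical laws with a density, since only the direction of $\Sigma^{-1/2}(x-y)$ matters. For general data, extra axes can help.

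For example, let $g_k=e_k+e_{k+1}\in\mathbb R^4$, with indices modulo $4$. These vectors span a three-dimensional space. Their five partial sums, starting from $0$, have no crossings on the four coordinate axes. In an orthonormal basis of the span with no crossings, each $g_k$ would have coordinates of one sign. As $g_k\perp g_{k+2}$ and $g_k^Tg_{k+1}\ne0$, the four sets $\operatorname{supp}g_k\cap\operatorname{supp}g_{k+1}$ would be nonempty and disjoint. Three coordinates do not allow this.

**Closed curves.** We count crossings on an interval, as they appear on the page. Counting them around a circle leads to periodic Jacobi matrices, and we have not determined that minimum.

**Other 3D plots.** The sharp constant in Theorem 2 remains open for odd $d$ and for tours with orthonormal entries. Filaments depend nonlinearly on the data, and our results do not bound their apparent crossings.
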